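\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bk}{\bar\kappa}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Kinetic Ensemble Kalman Sampler for Exact Mini-Batch Bayesian Learning at the Cost of Accelerated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Langevinized ensemble Kalman filter combines mini-batch data with a Kalman gain in order to sample large posterior distributions. Its bias disappears only as the learning rate tends to zero, and its convergence theory shows no benefit from the gain. We construct a continuous-time forecast-analysis sampler which uses one observation per update and leaves the posterior exactly invariant. For regression posteriors whose curvature is comparable to the Gram matrix of the design, we prove that its relative entropy decays at the accelerated rate, with universal constants. After nearly linear preprocessing, a draw takes $\tO(\sqrt{p\bk})$ updates of cost $\tO(p)$ each, where $p$ is the dimension and $\bk$ is the trace of the Gram matrix divided by its smallest eigenvalue. The sample size, the total variation accuracy and the starting point enter this count only through logarithms. Sampling thus costs as much as finding the mode by accelerated stochastic optimization. A Kalman gain formed from about $k$ pseudo-observations removes the $k$ largest eigenvalues from $\bk$. No warm start, third derivative, incoherence or asymptotic normality is assumed. We apply the results to the Bayesian lasso, variable selection with correlated covariates, and logistic regression.
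\end{abstract}

\section{Introduction}

Data sets with many observations and many variables have made subsampling a standard device in Bayesian computation. It is used in stochastic gradient MCMC (Welling and Teh, 2011; Ahn et al., 2012; Chen et al., 2014), in its variance-reduced versions (Chatterji et al., 2018), and in piecewise deterministic samplers (Bouchard-C\^ot\'e et al., 2018; Bierkens et al., 2019). Zhang, Song and Liang (2021) combined subsampling with the forecast-analysis procedure of the ensemble Kalman filter (EnKF). Their Langevinized EnKF aims at three properties at once: cheap updates based on a few observations, convergence to the correct distribution, and the speed of a method that uses the Fisher information. Their theory, however, needs a vanishing learning rate, and its bounds do not improve when the Kalman gain is used.

For optimization, the three properties are known to be compatible. Consider least squares with $N$ observations, $p$ variables and a Gram matrix $A$ with eigenvalues $\lambda_1\geq\dots\geq\lambda_p>0$, and put $\bk_0=\tr(A)/\lambda_p$. Agarwal et al.\ (2020) solve this problem to high accuracy with $\tO(N+\sqrt{p\bk_0})$ operations on single rows of the design. They also treat losses whose second derivative is bounded above and below. Low-rank preconditioning or block updates remove the largest eigenvalues from bounds of this kind (Gonen et al., 2016; Derezi\'nski and Yang, 2024). These results extend to Gaussian posteriors, which can be sampled by solving a perturbed least squares problem.

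For non-Gaussian posteriors, the known bounds are much larger. Stochastic gradient Langevin algorithms have a cost polynomial in the inverse accuracy (Chatterji et al., 2018; Dalalyan and Karagulyan, 2019). Chen et al.\ (2026) attain high accuracy with stochastic gradients. Their bound grows with the noise variance divided by the strong convexity constant, a ratio of order $p\bk_0$ for a single-row gradient with a control variate. The bound of Lu and Wang (2022) for the zig-zag sampler is about $(\lambda_1/\lambda_p)^2p^{3/2}$ full-data partial derivatives from a warm start. Nearly dimension-free rates are available for the Gibbs sampler (Ascolani et al., 2024) and, under smoothness and incoherence conditions, for Hamiltonian Monte Carlo (Lee et al., 2018). Both read all the data for every draw. Moreover, any method that only queries full gradients needs $\Omega(\min\{\sqrt{\lambda_1/\lambda_p},p\})$ of them in the worst case (Chewi et al., 2023).

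This paper closes the gap for posteriors of the form
\begin{equation}\label{target}
\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{i=1}^N\psi_i(h_i^Tx),\qquad x\in\R^p .
\end{equation}
The rows $h_i$ are nonzero, the terms of the prior are counted among the $N$ terms, and $A=\sum_ih_ih_i^T$ is positive definite. We assume the following conditions throughout.
\begin{itemize}
\item[(A.1)] Each $\psi_i$ is an indefinite integral of a Borel function $\psi_i'$ with $|\psi_i'(s)-\psi_i'(t)|^2\leq|s-t|^2+\sigma_i^2$ for all $s,t$, where $\sum_i\sigma_i^2\leq4p$.
\item[(A.2)] $U(x)-\frac{\mu}{2}x^TAx$ is convex for some $\mu\in(0,1]$.
\end{itemize}
Both hold, with $\sigma_i=0$, if $\mu\leq\psi_i''\leq1$. The constants $\sigma_i$ allow a Laplace prior, and the individual terms need not be convex. For $0\leq k<p$, define
\begin{equation}\label{Qk}
\bk_k=k+\sum_{j>k}\frac{\lambda_j}{\lambda_p},\qquad Q_k=\frac{\sqrt{p\,\bk_k}}{\mu}+\frac{p}{\mu^2}.
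\end{equation}
We propose a sampler, called the kinetic EnKF, which from any starting point produces $m$ particles whose joint law is within total variation distance $\varepsilon$ of $\pi^{\otimes m}$. Its expected number of arithmetic operations is
\begin{equation}\label{cost}
\tO\big((k+1)Np+m\,p\,Q_k\big),
\end{equation}
where $\tO$ hides only logarithmic factors, including those in $1/\varepsilon$. For $k=0$, $m=1$ and constant $\mu$, this equals the optimization bound of Agarwal et al.\ for a dense design. If all but $k$ eigenvalues are comparable, each draw costs $\tO(p^2)$, as does a Gaussian draw with a known Cholesky factor. To our knowledge, no earlier sampler attains these bounds for non-Gaussian posteriors.

Section 2 explains the idea behind the construction. Section 3 describes the sampler and states its convergence rate and cost. Section 4 treats linear and logistic regression, and Section 5 discusses limitations. The formal theorems and their proofs are in the Appendix.

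\section{Why Can Mini-Batch Noise Be Harmless?}

This section is heuristic, except for the notation in (\ref{cv}). Fix a center $c$ in the bulk of the posterior and write
\begin{equation}\label{cv}
\nabla U(x)=a+\sum_{i=1}^Ng_i(x)h_i,\qquad a=\sum_{i=1}^N\psi_i'(h_i^Tc)h_i,\qquad g_i(x)=\psi_i'(h_i^Tx)-\psi_i'(h_i^Tc).
\end{equation}
Give the particle a velocity $v$. Instead of applying the force $-g_ih_i$ continuously, let row $i$ change $v$ by $-h_i/(\theta g_i)$ at random times with rate $\theta g_i^2$, where $\theta>0$ is a parameter. The mean force is correct, and the noise has covariance $A/\theta$ per unit time. As in Chen et al.\ (2014), the noise must be offset by friction, here of order $A/\theta$.

Heavy friction usually destroys acceleration. This friction, however, is proportional to the Fisher information, so it is heavy only where the restoring force is strong. Suppose that $\pi$ is Gaussian with precision $A$, and add a scalar friction $\gamma=\sqrt{\lambda_p}$. Along an eigenvector with eigenvalue $\lambda$, the mean displacement obeys
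\[
\ddot x+(\gamma+\lambda/\theta)\dot x+\lambda x=0 .
\]
As soon as $\theta\geq\gamma$, it relaxes at a rate at least of order $\gamma$ for every $\lambda\geq\lambda_p$.

Since $\sum_ig_i^2\approx p$, there are about $\theta p$ kicks per unit time. The friction can be produced by resampling $h_i^Tv$ at rate $|h_i|^2/\theta$, which adds $\tr(A)/\theta$ updates. The best $\theta$ therefore gives about $\sqrt{p\tr(A)}/\gamma=\sqrt{p\bk_0}$ updates per relaxation time.

Three difficulties remain. The kicks are not small, so a diffusion approximation would be biased. A cold start has relative entropy at least of order $p$, so a bound in $L^2$ would lose a factor $p$. Finally, the rates depend on the state and must be simulated without scanning the data.

\section{Kinetic EnKF}

\subsection{The Forecast-Analysis Process}

Let $M$ be a positive definite matrix, and let $\beta,\tau>0$ satisfy
\begin{equation}\label{mass}
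A\succeq\beta M,\qquad \tr(M^{-1}A)\leq\tau .
\end{equation}
Put $\gamma=\sqrt{\mu\beta}$, $\ell_i=h_i^TM^{-1}h_i$ and $u^{\pm}=\max\{\pm u,0\}$.

\begin{algorithm}\label{alg1} (Kinetic EnKF for One Particle) Given $c$, $\theta$ and an initial state $(x,v)$, alternate the following steps.
\begin{itemize}
\item[1.] (Forecast) Follow $\dot x=v$, $\dot v=-M^{-1}a$ until the next event.
\item[2.] (Subsampling) A refreshment occurs at rate $\gamma$. A reset of row $i$ occurs at rate $\Lambda_i=\ell_i/\theta$. A kick of row $i$ occurs at rate
\[
r_i(x,v)=\theta g_i(x)^2+\big(g_i(x)h_i^Tv\big)^+ .
\]
\item[3.] (Analysis) At a refreshment, draw $v\sim N(0,M^{-1})$. At an event of row $i$, let $s_i=-1$ if $g_i(x)\geq0$ and $s_i=1$ otherwise, and let $u=s_ih_i^Tv/\sqrt{\ell_i}$. For a reset, draw $u'\sim N(0,1)$. For a kick, draw independent standard exponential variables $E_1,E_2$ and set
\begin{equation}\label{kick}
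u'=\min\Big\{u+E_1/b,\ \sqrt{(u^+)^2+2E_2}\Big\},\qquad b=\theta|g_i(x)|/\sqrt{\ell_i}.
\end{equation}
In both cases, update
\begin{equation}\label{analysis}
v\leftarrow v+\frac{M^{-1}h_i}{h_i^TM^{-1}h_i}\big(s_i\sqrt{\ell_i}\,u'-h_i^Tv\big).
\end{equation}
\end{itemize}
\end{algorithm}

Equation (\ref{analysis}) is the Kalman update of $v$ for a noise-free observation of $h_i^Tv$, also known as a Kaczmarz step. The following proposition summarizes Theorem \ref{thm1} of the Appendix.

\begin{prop}\label{prop1} (Convergence of the Kinetic EnKF) For every center $c$, Algorithm \ref{alg1} leaves $\Pi=\pi\otimes N(0,M^{-1})$ invariant. If $\theta\geq10\gamma/\mu$ and the initial law has finite moments, the law $\nu_t$ of $(x_t,v_t)$ satisfies
\[
\KL(\nu_t\|\Pi)\leq\tfrac52\,e^{-\gamma t/5}\,\KL(\nu_0\|\Pi).
\]
\end{prop}

\begin{remark}
The second term of $r_i$ is the rate of the local bouncy particle sampler (Bouchard-C\^ot\'e et al., 2018) with the control variate of Bierkens et al.\ (2019). As $b\to0$, the kick becomes the one used by Michel et al.\ (2020). Exact jump processes that interpolate between bounces and Hamiltonian motion were introduced by Monmarch\'e et al.\ (2023). The feature of (\ref{kick}) that we need is that the friction created by row $i$ stays of order $\Lambda_i$, however large $g_i(x)$ is (Lemma \ref{lem1}).
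\end{remark}

\begin{remark}
The proof adds the derivative of a squared Wasserstein distance to the entropy. This idea, and the bound on the second derivative that goes with it, are due to Lu (2026), who treated the underdamped Langevin diffusion. Monmarch\'e and Wang (2026) extended it to randomized Hamiltonian Monte Carlo, and showed that exponential decay of entropy fails for the bouncy particle and zig-zag processes. Their positive result, like Lu's, concerns a process driven by the full gradient at every instant.
\end{remark}

\subsection{The Mini-Batch Kalman Gain}\label{secgain}

For $k=0$, take $M=I$, $\beta=\lambda_p$ and $\tau=\tr(A)$. For $k\geq1$, compress the design into a mini-batch of $n$ pseudo-observations $\tilde H=\sum_i\tilde\omega_ih_i^T$, with independent $\tilde\omega_i\sim N(0,I_n/n)$. Set
\[
\lambda=\frac1k\sum_{j>k}\lambda_j,\qquad M=\lambda I+\tilde H^T\tilde H,\qquad\beta=\frac{2\lambda_p}{3(\lambda_p+\lambda)},\qquad\tau=4k,
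\]
so that $\tau/\beta=6\bk_k$. Condition (\ref{mass}) holds with high probability when $n$ is of order $k+\log(1/\varepsilon)$.

With the Kalman gain $K=\tilde H^T(\tilde H\tilde H^T+\lambda I_n)^{-1}$, we have $M^{-1}=(I-K\tilde H)/\lambda$. If $w\sim N(0,I_p/\lambda)$ and $\eta\sim N(0,I_n)$ are independent, then $w-K(\tilde Hw+\eta)\sim N(0,M^{-1})$. This is the device by which Zhang et al.\ (2021) avoid factorizing a $p\times p$ matrix. In Algorithm \ref{alg1}, the mini-batch $\tilde H$ affects only the speed of convergence and causes no bias.

\subsection{Subsampling without Scanning the Data}\label{sectree}

By (A.1), the total rate of row $i$ satisfies
\begin{equation}\label{Ri}
r_i+\Lambda_i\leq R_i:=\frac{3\theta}{2}\Big[\big(h_i^T(x-c)\big)^2+\sigma_i^2\Big]+\frac{(h_i^Tv)^2}{2\theta}+\Lambda_i .
\end{equation}
Place the rows at the leaves of a binary tree of depth at most $d=1+\lceil\log_2N\rceil$. Draw independent $\omega_i\sim N(0,I_q/q)$, and store $W_B=\sum_{i\in B}\omega_ih_i^T$ at each node $B$. Estimate $R_B=\sum_{i\in B}R_i$ by
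\[
\hat R_B=\frac{3\theta}{2}|W_B(x-c)|^2+\frac{|W_Bv|^2}{2\theta}+\sum_{i\in B}\Big(\frac{3\theta}{2}\sigma_i^2+\Lambda_i\Big),
\]
where the last sum is precomputed. Write $R$ and $\hat R$ for the values at the root.

Candidate events are generated at rate $3\hat R$, which is a quartic polynomial in time during a forecast. For each candidate, descend the tree, choosing children with probabilities proportional to $\hat R_B$. Let $i$ be the leaf reached and $P_i$ the product of the probabilities along the path. Perform a kick with probability $r_i/(3\hat RP_i)$, a reset with probability $\Lambda_i/(3\hat RP_i)$, and nothing otherwise. If these probabilities sum to more than one, rescale them. A candidate costs $O(qdp)$ operations and one evaluation of $g_i$. Sketches that locate the large entries of a matrix-vector product are familiar from interior point methods (van den Brand et al., 2020).

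\subsection{Sampling from an Arbitrary Starting Point}

A good center can be found by tempering. Let $U^*=\min U$, and let $c$ be any point with $U(c)-U^*\leq\Delta$. Set $J=\lceil\log_2(1+\Delta)\rceil$ and
\begin{equation}\label{par}
\theta=\sqrt{\frac{\mu\tau}{p}}+\frac{10\gamma}{\mu},\qquad\cE_*=p\Big(10+\frac12\log\frac{\tau}{\gamma^2}\Big),\qquad T=\frac5\gamma\log\frac{20m\cE_*}{\varepsilon^2},
\end{equation}
\begin{equation}\label{budget}
L=(J+m)\Big[T\Big(\frac{20\theta\cE_*}{\mu}+\frac{2\tau}{\theta}\Big)+2\cE_*\Big].
\end{equation}
A \emph{run} with center $c$ starts from independent $x_0\sim N(c,M^{-1}/\tau)$ and $v_0\sim N(0,M^{-1})$, follows Algorithm \ref{alg1}, and returns $x_T$.

\begin{algorithm}\label{alg2} (Kinetic EnKF for Posterior Sampling)
\begin{itemize}
\item[0.] (Initialization) Form the gain $K$, the vectors $M^{-1}h_i$ and the tree. Simulate all runs as in Section \ref{sectree}. If the total number of candidates ever exceeds $16L/\varepsilon$, stop with an arbitrary output.
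\item[1.] (Centering) For $j=J,\dots,1$, make one run for the potential $U_j(x)=2^{-j}U(2^{j/2}x)$ with center $2^{-j/2}c$, and replace $c$ by $2^{j/2}x_T$.
\item[2.] (Sample collection) Make $m$ independent runs for $U$ with center $c$, and output their end points.
\end{itemize}
\end{algorithm}

Each $U_j$ satisfies (A.1) and (A.2) with the same rows and the same $\mu$, so the gain and the tree are built only once. The next proposition summarizes Theorem \ref{thm2}.

\begin{prop}\label{prop2} (Cost of the Kinetic EnKF) The output of Algorithm \ref{alg2} is within total variation distance $\varepsilon$ of $\pi^{\otimes m}$. The algorithm makes $O(J+1)$ passes over the data and, in expectation, $\tO(mQ_k)$ single-row updates. Its expected cost is (\ref{cost}).
\end{prop}

\begin{remark}
Conditions (A.1) and (A.2) with $\sigma_i=0$ are unchanged at low temperature, where a draw is an accurate minimizer of $U$. Any bound of the form (\ref{cost}) for sampling therefore implies the same bound for least squares.
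\end{remark}

\section{Examples of Static Learning Problems}

\subsection{Large-Scale Linear Regression with Shrinkage Priors}

Let $Y=Zx+\eta$ with standard Gaussian noise, and let $\lambda_0=\lambda_{\min}(Z^TZ)>0$. A product prior adds $p$ rows to (\ref{target}).

For the Bayesian lasso, the prior is proportional to $e^{-\alpha\|x\|_1}$. The added rows are $\alpha e_j$, with $\psi(s)=|s|$ and $\sigma^2=4$. Then $A=Z^TZ+\alpha^2I$ and $\mu=\lambda_0/(\lambda_0+\alpha^2)$.

Next suppose that each coordinate has a prior proportional to $e^{-V}$ with $|V''|\leq\alpha^2$. This includes the mixture of two centered Gaussians used for variable selection by Zhang et al.\ (2021), which need not be log-concave. Use the same rows with $\psi(s)=V(s/\alpha)$. If $\lambda_0\geq3\alpha^2$, then $\nabla^2U\succeq Z^TZ-\alpha^2I\succeq A/2$, so $\mu=1/2$.

In either case, let $\alpha^2\leq\lambda_0/3$ and suppose that $Z^TZ$ is within a constant factor of a multiple of $I+FF^T$, where $F$ has $k$ columns. Equicorrelated covariates correspond to $k=1$. Then $\bk_k=O(p)$, and $m$ draws cost $\tO((k+1)Np+mp^2)$. The strength of the correlation enters only through $\log\Delta$.

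\subsection{Logistic Regression with an Arbitrary Design}

The logistic loss is not strongly convex, but it needs to be so only where the posterior has mass.

\begin{corollary}
Let $N\geq p$, let $z_1,\dots,z_N$ be any covariate vectors with $|z_i|\leq C_0$, and let the data follow the logistic model with prior $x\sim N(0,I_p)$. One can generate $m$ particles whose total variation distance from $\pi^{\otimes m}$, averaged over the responses, is at most $2\varepsilon$, at expected cost
\[
\tO\big(Np+e^{2\varrho}\,m\,p\sqrt{Np}\big),\qquad\varrho=C_0\sqrt{2\log(2Nm/\varepsilon)}.
\]
For fixed $C_0$ and $\varepsilon\geq N^{-O(1)}$, one draw thus costs $N^{1+o(1)}p$ operations.
\end{corollary}

\begin{proof}
Code the responses as $y_i=\pm1$, discard zero covariate vectors, and let $\psi(s)=\log(1+e^{-s})$. Let $\tilde\psi$ agree with $\psi$ on $[-\varrho,\varrho]$ and satisfy $\tilde\psi''=\max\{\psi'',\psi''(\varrho)\}$. Then $\tilde\psi\geq\psi$, so the resulting posterior $\tilde\pi$ is at least $\pi$ on $G=\{x:\max_i|z_i^Tx|\leq\varrho\}$. Hence the total variation distance between $\tilde\pi$ and $\pi$ is at most $\pi(G^c)$. The expectation of $\pi(G^c)$ is the prior probability of $G^c$, which is at most $\varepsilon/m$.

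Represent $\tilde\pi$ by the rows $y_iz_i/2$ with loss $\tilde\psi(2s)$ and the rows $e_j$ with loss $s^2/2$. All second derivatives lie in $[e^{-\varrho},1]$. Also $A\succeq I$ and $\tr(A)\leq p+NC_0^2/4$. Apply Theorem \ref{thm2} with $k=0$.
\end{proof}

\section{Discussion}

Under (A.1) and (A.2), a forecast-analysis sampler can use one observation per update, target the posterior exactly, and match the speed of accelerated stochastic optimization. The reason is that the subsampling noise, and hence the friction that offsets it, can be given the shape of the Fisher information. A mini-batch Kalman gain then has a precise benefit, which is to replace $\bk_0$ by $\bk_k$.

The results have some limitations. The cost is polynomial in $1/\mu$, and we do not know whether the optimization rate is attainable for all smooth convex losses when strong convexity comes only from the prior. The tree takes $\tO(Np)$ memory, comparable to the data. The logarithmic factors have not been optimized, and no numerical experiments are reported. For dynamic data, the results apply to the smoothing distribution of a linear Gaussian state equation with observation losses satisfying $\mu\leq\psi_i''\leq1$, since that distribution has the form (\ref{target}). They do not cover general nonlinear state propagators.

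\appendix
\section*{Appendix}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

Section A proves the convergence of Algorithm \ref{alg1}, and Section B bounds the cost of Algorithm \ref{alg2}. We write $\phi$ for the $N(0,1)$ density, $W_2$ for the Wasserstein distance and $\|x\|_A^2=x^TAx$. The following known facts are used.

\begin{itemize}
\item[(F1)] Relative entropy is jointly convex, jointly weakly lower semicontinuous, and nonincreasing under Markov kernels. It satisfies $\int f\,d\nu\leq\KL(\nu\|\nu')+\log\int e^f d\nu'$. If $\nu$ has mean $\bar v$ and covariance $\Theta$, then $2\KL(\nu\|N(0,I_p))\geq|\bar v|^2+\tr\Theta-p-\log\det\Theta$.
\item[(F2)] (Bolley and Villani, 2005) For $f\geq0$, $(\int f\,d|\nu-\nu'|)^2\leq2(1+\log\int e^{f^2}d\nu')\,\KL(\nu\|\nu')$.
\item[(F3)] (Otto and Villani, 2000) If $U-\gamma^2|x|^2/2$ is convex, then $\gamma^2W_2^2(\rho,\pi)\leq2\KL(\rho\|\pi)$.
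\item[(F4)] (Brenier and McCann; see Villani, 2003, Theorems 2.12 and 4.8) For densities $\rho,\pi$ with finite second moments, the optimal transport from $\rho$ to $\pi$ is the gradient $S$ of a convex function. The distributional derivative of $S$ is a positive semidefinite matrix of measures. The density $\nabla S$ of its absolutely continuous part satisfies $\rho=\pi(S)\det\nabla S$, $\rho$-almost everywhere.
\item[(F5)] (Ambrosio et al., 2008, Proposition 8.1.8) Let a weakly continuous curve of probability measures solve $\partial_t\rho+\dv(\rho\bar v)=0$ on $[0,T]$, with $\bar v$ locally Lipschitz and $\int_0^T\!\int|\bar v|\,d\rho_t\,dt<\infty$. If $\xi_0\sim\rho_0$, the solution of $\dot\xi_t=\bar v(t,\xi_t)$ exists on $[0,T]$ almost surely, and $\xi_t\sim\rho_t$.
\item[(F6)] (Koltchinskii and Lounici, 2017) Let $\hat\Sigma$ be the second moment matrix of $n$ independent $N(0,\Sigma)$ vectors, where $\|\Sigma\|\leq1$. If $t\geq1$ and $n\geq\tr\Sigma+t$, then $\|\hat\Sigma-\Sigma\|\leq C\sqrt{(\tr\Sigma+t)/n}$ with probability at least $1-e^{-t}$, for a universal constant $C$.
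\end{itemize}

\section{Convergence of Algorithm 1}

Replacing $(x,v,h_i)$ by $(M^{1/2}x,M^{1/2}v,M^{-1/2}h_i)$, we may assume that $M=I$. Then $U-\gamma^2|x|^2/2$ is convex by (A.2) and (\ref{mass}). Put
\[
n_i=s_ih_i/|h_i|,\qquad u_i=n_i^Tv,\qquad b_i=\theta|g_i|/|h_i|.
\]
Both $n_i$ and $b_i$ depend on $x$ only. An event of row $i$ changes only the component $u_i$ of $v$, and
\begin{equation}\label{dict}
-g_ih_i=\Lambda_ib_in_i,\qquad r_i=\Lambda_ib_i(b_i+u_i^-).
\end{equation}
The identity (\ref{cv}) holds for almost every $x$, and each $g_i$ has at most linear growth.

\begin{lemma}\label{lem1}
For $b>0$, let $k_b(u,\cdot)$ be the density of $u'$ in (\ref{kick}). Define
\[
e_b(u)=b(b+u^-)\int(y-u)k_b(u,y)\,dy-b-u,\qquad e_0(u)=-u.
\]
\begin{itemize}
\item[(i)] For $b>0$, $\int\phi(u)(b+u^-)k_b(u,y)\,du=(b+y^+)\phi(y)$.
\item[(ii)] For $b\geq0$ and every law $\nu$ on $\R$ with $\KL(\nu\|\phi)<\infty$, $(\int e_b\,d\nu)^2\leq60\,\KL(\nu\|\phi)$.
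\end{itemize}
\end{lemma}

\begin{proof}
Let $H(y)=by+(y^+)^2/2$. For $y\geq u$ we have $P(u'>y)=e^{H(u)-H(y)}$, and so $k_b(u,y)=(b+y^+)e^{H(u)-H(y)}1_{y>u}$. Since $(\phi e^H)'(u)=(b+u^-)\phi(u)e^{H(u)}$, integration over $u<y$ gives (i).

For (ii), we first show that $\int e_b\phi=0$ and $|e_b(u)|\leq1+2|u|$. Both are clear for $b=0$. For $b>0$, let $I(u)=b(b+u^-)E(u'-u)$. By (i),
\[
\int I\phi=b\int y\big[(b+y^+)-(b+y^-)\big]\phi(y)\,dy=b,
\]
which proves the first claim. Since $0\leq u'-u\leq E_1/b$, we have $0\leq I(u)\leq b+u^-$. If $b>1$, then also
\[
I(u)\geq b^2\int_0^\infty e^{-bs}\big(1-u^+s-s^2/2\big)\,ds=b-u^+-1/b .
\]
Thus $|I(u)-b|\leq1+|u|$ for all $b>0$, which proves the second claim.

Apply (F2) with $f=(1+2|u|)/4$. As $f^2\leq5(1+u^2)/16$, we have $\log\int e^{f^2}\phi\leq\frac5{16}+\frac12\log\frac83<0.81$. Hence $(\int e_b\,d\nu)^2\leq32\cdot1.81\,\KL(\nu\|\phi)$.
\end{proof}

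\begin{lemma}\label{lem2}
The process does not explode. If $\nu_0$ has finite moments of all orders, each moment of $\nu_t$ is bounded on bounded time intervals. The process with resets and refreshments omitted preserves $\Pi$, and so does the full process.
\end{lemma}

\begin{proof}
A kick satisfies $0\leq u'-u\leq\min\{E_1/b,\ u^-+\sqrt{2E_2}\}$. For each integer $l\geq1$, independence of $E_1$ and $E_2$ gives
\[
b(b+u^-)E(u'-u)^l\leq(b+u^-)E\big(u^-+\sqrt{2E_2}\big)^{l-1}\leq C_l(1+b+|u|)^l .
\]
So for every type of event, the rate times the $l$th absolute moment of the jump is at most a constant times $(1+|x|+|v|)^l$. By Taylor expansion, the generator applied to any integer power of $1+|x|^2+|v|^2$ is at most a constant times that power. The rates are locally bounded. Dynkin's formula, stopped on leaving a large ball, and Gronwall's inequality give the first two claims, with or without resets and refreshments.

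Now omit resets and refreshments. Let $\varpi$ be the density of $\Pi$, let $\Phi_t$ be the forecast flow, which preserves volume, and let $r=\sum_ir_i$. For a density $f$, let $\mathcal Gf$ be the density of the rate at which kicks deliver mass from $f$. The operator $\mathcal G$ is linear and positive. By Lemma \ref{lem1}(i), $\mathcal G\varpi=r^*\varpi$ with $r^*=\sum_i\Lambda_ib_i(b_i+u_i^+)$. By (\ref{dict}), almost everywhere,
\[
r^*-r=\sum_i\Lambda_ib_iu_i=(a-\nabla U(x))^Tv ,
\]
which is the derivative of $\log\varpi$ along the flow. Since $U$ is locally Lipschitz, $f_t\equiv\varpi$ solves
\[
f_t(\Phi_t\omega)=\varpi(\omega)e^{-\int_0^tr(\Phi_s\omega)ds}+\int_0^t(\mathcal Gf_s)(\Phi_s\omega)\,e^{-\int_s^tr(\Phi_{s'}\omega)ds'}\,ds
\]
for almost every state $\omega$.

Start the process from $\Pi$. Its sub-probability density on the event of at most $j$ kicks is obtained by iterating the right-hand side $j+1$ times from zero. By induction it is at most $\varpi$. There is no explosion, so the limit as $j\to\infty$ has mass one and equals $\varpi$. Finally, resets and refreshments preserve $\Pi$ and occur at Poisson times independent of the state.
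\end{proof}

For a law $\nu$ of $(x,v)$, write $\cE=\KL(\nu\|\Pi)=\cE_x+\cE_v$, where
\[
\cE_x=\KL(\mathrm{Law}(x)\|\pi),\qquad\cE_v=E\,\KL(\mathrm{Law}(v|x)\|N(0,I_p)).
\]
Also put $D_i=E\,\KL(\mathrm{Law}(h_i^Tv/|h_i|\mid x)\|\phi)$ and $D=\sum_i\Lambda_iD_i$. By symmetry of $\phi$, $D_i$ is unchanged if $h_i^Tv/|h_i|$ is replaced by $u_i$. Evaluated at $\nu_t$, these quantities are functions of $t$. In the rest of this section, $\nu_0$ has finite moments of all orders and $\cE(0)<\infty$.

\begin{lemma}\label{lem3}
$\cE$ is nonincreasing, and $\cE'\leq-\gamma\cE_v-D$ in the sense of distributions.
\end{lemma}

\begin{proof}
Let $K_s$ be the transition kernel without resets and refreshments, and let $\bar\Lambda=\gamma+\sum_i\Lambda_i$. By the chain rule, a refreshment lowers the entropy by $\cE_v$. A reset of row $i$ lowers it by the conditional relative entropy of that component given $x$ and the other components of $v$. This is at least $D_i$ by convexity.

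Condition on the times and types of the resets and refreshments in $[t,t+h]$. The conditional transition is a composition of kernels that preserve $\Pi$, so it does not increase the entropy. Using convexity, and counting the decrease only when exactly one such event occurs, we obtain
\[
\cE(t+h)\leq\cE(t)-e^{-\bar\Lambda h}\int_0^h(\gamma\cE_v+D)(\nu_tK_s)\,ds .
\]
As $s\downarrow0$, $\nu_tK_s\to\nu_t$ weakly. Both $\cE_v$ and $D$ are lower semicontinuous by (F1). Hence the upper right derivative of $\cE$ is at most $-\gamma\cE_v-D$. The singular part of the derivative of a nonincreasing function is nonpositive, and the claim follows.
\end{proof}

Steps 1 and 2 of the next proof give a version of the inequality of Lu (2026) that requires no regularity of $\nu_t$. Step 3 controls the effect of subsampling.

\begin{lemma}\label{lem4}
Let $w(t)=\frac12W_2^2(\mathrm{Law}(x_t),\pi)$. In the sense of distributions on $(0,\infty)$,
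\[
|w'|\leq\gamma w+\cE_v/\gamma,\qquad w''+\gamma w'\leq2\cE_v-\cE_x+\frac{30}{\mu\theta}D .
\]
\end{lemma}

\begin{proof}
By (\ref{cv}) and (\ref{dict}), the generator applied to $v$ is
\begin{equation}\label{force}
F(x,v)=-\nabla U(x)-\gamma v+\sum_i\Lambda_i\,e_{b_i}(u_i)\,n_i .
\end{equation}
This holds almost surely under $\nu_t$, which has a density, and $F$ has at most linear growth.

\emph{Step 1: smoothing.} Let $z_t=x_t+\varsigma\zeta$, where $\varsigma>0$ and $\zeta$ is independent of the process with density proportional to $\exp(-\sqrt{1+|\zeta|^2})$. The density $f$ of $\varsigma\zeta$ is smooth and positive, and $|\nabla f|\leq f/\varsigma$. The density of $z_t$ is $\rho(t,z)=Ef(z-x_t)$. Let $\bar v$ and $\Theta$ be the conditional mean and covariance of $v_t$ given $z_t=z$, and let $\bar F$ be the conditional mean of $F(x_t,v_t)$. Dynkin's formula for $f(z-x)$ and $vf(z-x)$ gives
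\[
\partial_t\rho+\dv(\rho\bar v)=0,\qquad\partial_t(\rho\bar v)+\dv(\rho\bar v\bar v^T+\rho\Theta)=\rho\bar F .
\]
By Lemma \ref{lem2}, $\rho$ and $\rho\bar v$ are locally Lipschitz in $(t,z)$, and so is $\bar v$. By (F5), there is a process $\xi_t\sim\rho_t$ with $\dot\xi_t=\bar v(t,\xi_t)$. Since $\xi_t$ has a density, the chain rule applies for almost all times and outcomes, and gives
\[
\ddot\xi_t=\big(\bar F-\rho^{-1}\dv(\rho\Theta)\big)(t,\xi_t).
\]
The bound on $\nabla f$ implies $|\dv(\rho\Theta)|\leq C_{p,\varsigma}\,\rho\,E(|v_t|^2\mid z_t=z)$. Thus $\xi_t$, $\dot\xi_t$ and $\ddot\xi_t$ are bounded in $L^2$ on bounded time intervals.

Let $S_t$ be the optimal map from $\rho_t$ to $\pi$. Put $\delta(z)=z-S_t(z)$ and $w_\varsigma(t)=\frac12W_2^2(\rho_t,\pi)$. For all $s$,
\[
w_\varsigma(s)\leq\tfrac12E|\xi_s-S_t(\xi_t)|^2,
\]
with equality at $s=t$. The second derivative of the right-hand side in $s$ is locally bounded, uniformly in $t$. So $w_\varsigma$ is locally semiconcave, and the singular part of $w_\varsigma''$ is nonpositive. For almost every $t$, both $w_\varsigma$ and the $L^2$-valued curve $\xi$ have second-order expansions at $t$. Comparing them yields
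\begin{equation}\label{acc}
w_\varsigma'=E\,\delta^T\bar v,\qquad w_\varsigma''\leq E|\bar v|^2+E\,\delta^T\bar F-\int\delta^T\dv(\rho\Theta)\,dz ,
\end{equation}
where functions under the expectation are evaluated at $z_t$.

\emph{Step 2: the entropy term.} By convexity and (F1),
\begin{equation}\label{gauss}
E\big[|\bar v|^2+\tr\Theta-p-\log\det\Theta\big]\leq2\cE_v .
\end{equation}
In particular $E|\bar v|^2\leq2\cE_v$, so that $|w_\varsigma'|\leq2\sqrt{w_\varsigma\cE_v}\leq\gamma w_\varsigma+\cE_v/\gamma$.

Integrate the last term of (\ref{acc}) by parts, using smooth cutoffs that increase to one and have gradients tending uniformly to zero. The cutoff errors vanish because $|\delta|\,|\rho\Theta|$ and $|\delta|\,|\dv(\rho\Theta)|$ are integrable. The singular part of the derivative of $S_t$ contributes a nonpositive amount, since $\Theta\succeq0$. Therefore
\[
-\int\delta^T\dv(\rho\Theta)\,dz\leq E\big[\tr\Theta-\tr(\Theta\nabla S_t)\big].
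\]
Apply $y\geq1+\log y$ to the eigenvalues of $\Theta^{1/2}\nabla S_t\Theta^{1/2}$, and then use (F4):
\[
\tr(\Theta\nabla S_t)\geq p+\log\det\Theta+\log\frac{\rho}{\pi}(z)-U(z)+U(S_t(z)).
\]
By (A.2), $U(z)-U(S_t(z))\leq\delta^T\nabla U(z)-\frac\mu2\|\delta\|_A^2$. Combining these bounds with (\ref{acc}) and (\ref{gauss}),
\begin{equation}\label{acc2}
w_\varsigma''\leq2\cE_v-\KL(\rho_t\|\pi)-\frac\mu2E\|\delta\|_A^2+E\,\delta^T\big[F(x_t,v_t)+\nabla U(z_t)\big].
\end{equation}

\emph{Step 3: the subsampling term.} Insert (\ref{force}) into (\ref{acc2}). The term $-\gamma v$ contributes $-\gamma w_\varsigma'$. Let $\bar e_i=E(e_{b_i}(u_i)\mid x_t)$. By Lemma \ref{lem1}(ii), $E\bar e_i^{\,2}\leq60D_i$. Given $x_t$, the vector $\delta(z_t)$ is independent of $v_t$. Since $\sum_i\Lambda_in_in_i^T=A/\theta$, the sum in (\ref{force}) contributes
\[
\sum_i\Lambda_iE\big[(\delta^Tn_i)\bar e_i\big]\leq\sum_i\Lambda_i\Big[\frac{\mu\theta}{2}E(\delta^Tn_i)^2+\frac{E\bar e_i^{\,2}}{2\mu\theta}\Big]\leq\frac\mu2E\|\delta\|_A^2+\frac{30}{\mu\theta}D .
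\]
The terms in $\|\delta\|_A^2$ cancel, and we are left with
\[
w_\varsigma''+\gamma w_\varsigma'+\KL(\rho_t\|\pi)\leq2\cE_v+\frac{30}{\mu\theta}D+\big(2w_\varsigma\,E|\nabla U(z_t)-\nabla U(x_t)|^2\big)^{1/2}.
\]

Let $\varsigma\to0$ along a sequence. Then $w_\varsigma\to w$ locally uniformly, and $\liminf\KL(\rho_t\|\pi)\geq\cE_x(t)$. The gradient of the convex function $U$ is continuous on the set where it exists, and it has linear growth. By dominated convergence, the last term tends to zero, locally in $L^1(dt)$. Testing against nonnegative smooth functions with compact support and using Fatou's lemma proves both claims.
\end{proof}

\begin{theorem}\label{thm1}
Assume (A.1), (A.2) and (\ref{mass}). Let $c$ be arbitrary, $\gamma=\sqrt{\mu\beta}$ and $\theta\geq10\gamma/\mu$. Algorithm \ref{alg1} preserves $\Pi$. For every initial law with finite moments of all orders and $\cE(0)<\infty$,
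\[
\cE(t)\leq\tfrac52e^{-\gamma t/5}\cE(0)\quad\text{for all }t\geq0,\qquad\int_0^\infty D\,dt\leq\cE(0).
\]
\end{theorem}

\begin{proof}
Invariance is Lemma \ref{lem2}, and the second bound follows from Lemma \ref{lem3}. Define $\mathcal V=w'+\gamma w+3\cE/\gamma$. By (F3), $\gamma^2w\leq\cE_x$. The first inequality of Lemma \ref{lem4} then gives
\[
2\cE/\gamma\leq\mathcal V\leq5\cE/\gamma\quad\text{almost everywhere}.
\]
Since $30/(\mu\theta)\leq3/\gamma$, Lemmas \ref{lem3} and \ref{lem4} give
\[
\mathcal V'\leq2\cE_v-\cE_x+\frac3\gamma D-\frac3\gamma(\gamma\cE_v+D)=-\cE\leq-\frac\gamma5\mathcal V .
\]
Hence $\cE(t)\leq\frac52e^{-\gamma(t-s)/5}\cE(s)$ for almost all $s<t$. Because $\cE$ is nonincreasing, this extends to $s=0$ and all $t$.
\end{proof}

\section{Cost of Algorithm 2}

\begin{lemma}\label{lem5}
Assume (A.1), (A.2) and (\ref{mass}), and use the parameters (\ref{par}) with $\varepsilon\leq1$. Consider an exactly simulated run whose random center satisfies $E[U(c)-U^*]\leq8p$. Then
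\[
E\,\KL(\mathrm{Law}(x_T|c)\|\pi)\leq\frac{\varepsilon^2}{8m},\qquad E[U(x_T)-U^*]\leq4p,\qquad E\int_0^TR\,dt\leq\frac{L}{J+m}.
\]
\end{lemma}

\begin{proof}
Again take $M=I$. All entropies below are conditional on $c$. By (A.1),
\[
\psi_i(s+h)-\psi_i(s)-\psi_i'(s)h\leq h^2/2+\sigma_i|h|.
\]
As $E\|x_0-c\|_A^2\leq1$, the Cauchy--Schwarz inequality gives $E(U(x_0)\mid c)\leq U(c)+\frac12+2\sqrt p$. Let $x^*$ be the mode. Bounding the normalizing constant of $\pi$ by means of $U\geq U^*+\gamma^2|x-x^*|^2/2$, we get
\[
\cE(0)\leq E(U(x_0)\mid c)-U^*+\frac p2\log\frac{\tau}{\gamma^2}-\frac p2 .
\]
Thus $E\cE(0)\leq\cE_*$. The first claim follows from Theorem \ref{thm1} and the choice of $T$.

By convexity, $U((x+x^*)/2)-U^*\leq(U(x)-U^*)/2$. A change of variables then shows that $\int e^{(U-U^*)/2}d\pi\leq2^p$. By (F1),
\begin{equation}\label{energy}
E[U(x_t)-U^*]\leq2E\cE_x(t)+2p .
\end{equation}
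At $t=T$ this gives the second claim.

By (A.2), $\frac\mu2\|x-x^*\|_A^2\leq U(x)-U^*$. Together with (\ref{energy}), this yields
\[
E\|x_t-c\|_A^2\leq\frac4\mu(2\cE_*+2p+8p)\leq\frac{12\cE_*}{\mu}.
\]
Applying (F1) to $u^2/4$ gives $E(u_i^2\mid c)\leq4D_i+2$. Moreover, $(h_i^Tv)^2/\theta=\Lambda_iu_i^2$, $\sum_i\Lambda_i\leq\tau/\theta$ and $\sum_i\sigma_i^2\leq\cE_*/\mu$. Summing (\ref{Ri}) over $i$,
\[
ER\leq\frac{20\theta\cE_*}{\mu}+\frac{2\tau}{\theta}+2ED .
\]
Integrate over $[0,T]$ and use the second bound of Theorem \ref{thm1}.
\end{proof}

We count operations in real arithmetic. Evaluating $\psi_i'$ or an elementary function, drawing a scalar random variable, and solving a scalar polynomial equation of degree five each count as one operation. The numbers $\sigma_i$, $\mu$, $\Delta$, $\lambda_p$ and $\sum_{j>k}\lambda_j$ are inputs. The last two may be replaced by a lower and an upper bound, respectively, if $\bk_k$ is computed from these bounds.

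\begin{theorem}\label{thm2}
Assume (A.1) and (A.2), and let $0\leq k<p$, $m\geq1$ and $0<\varepsilon\leq1/2$. For a sufficiently large universal constant $C$, take $n=\lceil C(k+\log(1/\varepsilon))\rceil$ and $q=\lceil Cd^2\log(NL/\varepsilon)\rceil$. Then the output of Algorithm \ref{alg2} is within total variation distance $\varepsilon$ of $\pi^{\otimes m}$. The expected number of candidates is $O(L)=\tO(mQ_k)$, and the expected number of operations is
\[
\tO\big((k+1)Np+mpQ_k\big).
\]
Here $\tO$ hides a fixed power of $\log(Nm\bk_k(2+\Delta)/(\mu\varepsilon))$.
\end{theorem}

\begin{proof}
\emph{The gain.} For $k=0$, (\ref{mass}) is immediate. For $k\geq1$, $\tilde H^T\tilde H$ is the second moment matrix of $n$ independent $N(0,A)$ vectors. The matrix $\Sigma=A(A+\lambda I)^{-1}$ has norm at most one and trace at most $k+\sum_{j>k}\lambda_j/\lambda\leq2k$. By (F6), with probability at least $1-\varepsilon/4$,
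\[
\tfrac12(A+\lambda I)\preceq M\preceq\tfrac32(A+\lambda I).
\]
In that case $\tr(M^{-1}A)\leq2\tr\Sigma\leq4k$ and $A\succeq\frac{\lambda_p}{\lambda_p+\lambda}(A+\lambda I)\succeq\beta M$. We now condition on a matrix $M$ satisfying (\ref{mass}).

\emph{The ideal algorithm.} Suppose first that all runs follow Algorithm \ref{alg1} exactly, without the tree or the stopping rule. The first center has excess potential at most $2^{-J}\Delta\leq8p$ for $U_J$. By Lemma \ref{lem5}, the end point of stage $j$ has expected excess at most $4p$ for $U_j$. After rescaling, its expected excess for $U_{j-1}$ is at most $8p$. By induction, the lemma applies to all $J+m$ runs.

Given the final center, the $m$ outputs are independent. By convexity, their joint law has relative entropy at most $\varepsilon^2/8$ with respect to $\pi^{\otimes m}$. By Pinsker's inequality, the total variation distance is at most $\varepsilon/4$. The expected integral of $R$ over all runs is at most $L$. Since $\theta\geq10\gamma$, the expected number of forecast segments is at most $L+(J+m)(1+\gamma T)\leq2L$.

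\emph{The tree.} During a forecast segment, $x-c$ and $v$ stay in the span of $M^{-1}a$ and their initial values. Call the segment good if, for every node $B$ and every $z$ in this span,
\[
\Big||W_Bz|^2-\sum_{i\in B}(h_i^Tz)^2\Big|\leq\frac1{4d}\sum_{i\in B}(h_i^Tz)^2 .
\]
The span has dimension at most three, and there are at most $2N$ nodes. By (F6) and the choice of $q$, a fixed segment fails to be good with probability at most $\varepsilon/(8L)$. The ideal trajectory is independent of the vectors $\omega_i$. It therefore contains a bad segment with probability at most $\varepsilon/4$.

On a good segment, $\frac34R\leq\hat R\leq\frac54R$ and
\[
P_i\geq\Big(\frac{1-1/(4d)}{1+1/(4d)}\Big)^d\frac{R_i}{R}\geq\frac{R_i}{2R}.
\]
Hence $3\hat RP_i\geq R_i\geq r_i+\Lambda_i$, and the accepted events have exactly the rates of Algorithm \ref{alg1}. Rejected candidates do not change the segment. For each fixed value of the $\omega_i$, the actual and ideal trajectories can thus be coupled to agree until the first bad segment begins or the stopping rule applies.

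Before that time the candidate rate is at most $4R$, so the expected number of candidates is at most $4L$. By Markov's inequality, the stopping rule applies first with probability at most $\varepsilon/4$. Adding the four errors of size $\varepsilon/4$ proves the total variation bound.

\emph{The operation count.} The gain or the tree fails with probability at most $\varepsilon/2$, and even then there are at most $1+16L/\varepsilon$ candidates. So the expected number of candidates is $O(L)$. By (\ref{par}),
\[
\frac{\theta p}{\mu\gamma}=\frac{\sqrt{p\tau/\beta}}{\mu}+\frac{10p}{\mu^2},\qquad\frac{\tau}{\theta\gamma}\leq\frac{\sqrt{p\tau/\beta}}{\mu}.
\]
As $\tau/\beta\leq6\bk_k$, (\ref{budget}) gives $L=\tO(mQ_k)$.

Each candidate costs $O(qdp)=\tO(p)$. There are on average $(J+m)\gamma T=\tO(m)$ refreshments, each costing $O(np)=\tO(p^2)$, and $Q_k\geq p$. Since $k<p\leq N$, forming $\tilde H$, $K$ and all $M^{-1}h_i$ costs $\tO((k+1)Np)$. The tree costs $O(qNp)$. The vector $a$ is computed $J+1$ times, at cost $O(Np)$ each. Summing these terms completes the proof.
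\end{proof}

\end{document}
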